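# Tie-Breaking Alone Can Make Random Forests Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forests of fully grown sample CART trees with no resampling and no feature subsampling, so that the trees differ only in how they break exact ties. The response is binary, the informative features take finitely many values, and the number of continuous noise features is at least a suitable power of the sample size. We prove that the mean squared error (MSE) of a forest of $B$ trees converges to the noise variance divided by $B$. Thus each tree is inconsistent, while a growing forest is consistent and its majority vote attains the Bayes risk. The familiar ties near the leaves do not explain this. If only those are randomized, then for label noise of at most 20% the forest has an explicit positive limiting MSE, and its majority vote is strictly worse than a single tree. Consistency comes from ties near the root, whose effect the greedy rule amplifies until two trees use almost disjoint sets of features on their main branches.

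## 1 Introduction

A random forest (Breiman, 2001) averages deep CART trees, each of which overfits. Two devices are meant to make their errors cancel: resampling the observations and subsampling the features. With both switched off, every tree is grown on the same data by the same greedy rule, and one expects the forest to behave like a single tree.

Mei, Fan and Lv (2024) pointed out that a third source of diversity remains. They call randomness that is independent of the training data *exogenous*, and distinguish feature subsampling (Type I) from random tie-breaking (Type II). They showed that Type II randomness can lower the MSE and that noise features strengthen the effect. They also suggested that a forest may be consistent when its trees are not.

Their analysis concerns the population CART, where all noise features have zero impurity decrement and therefore tie automatically. They left open what happens for the sample CART used in practice. There, sampling error separates the features, and ties appear to be confined to the last few splits.

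We show that in high-dimensional classification, ties decide whether the forest is consistent. Our findings are as follows.

i) Type II randomness alone removes the entire limiting MSE of the fully grown sample CART (Theorem 1).

ii) Noise features make this possible. With one continuous noise feature the forest is inconsistent, and with polynomially many it is consistent.

iii) Randomizing only among features that split the training sample identically does not suffice, and can make voting harmful (Theorem 2).

iv) Once the signal is fitted, CART makes of order $n/\log d$ successive end cuts, each removing a small group whose class proportions are reversed. Two runs on the same data share a vanishing fraction of these cuts (Theorem 3).

### 1.1 Related literature

Related work falls into two groups. The first concerns the consistency of sample CART forests. Scornet, Biau and Vert (2015), Chi et al. (2022) and Klusowski and Tian (2024) limit the size of the trees, so that each tree is already consistent. For fully grown trees, Scornet, Biau and Vert (2015) require a vanishing subsampling fraction and a further hypothesis on the dependence between errors and partitions. Wyner et al. (2017) argued empirically that interpolating forests average out label noise. Arnould, Boyer and Scornet (2023) proved consistency for interpolating median forests, whose splits ignore the responses. In the other direction, Chetverikov, Shaikh and Wilhelm (2026) showed that deep forests with one covariate are inconsistent under every tie-breaking rule.

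The second group asks how particular kinds of randomness help. Mentch and Zhou (2022) observed that adding noise features can improve tree ensembles. The later theory of Mei, Fan, Leng and Lv (2026) and of Soonaye, Pinot and Scornet (2026) treats feature subsampling in the population CART. Dietterich (2000) studied random choice among the best splits experimentally, and Liaw (2009) reported that randomizing exact ties improved boosted trees on very small samples. The preference of CART for end cuts is classical (Breiman et al., 1984; Ishwaran, 2015). We know of no earlier result in which tie-breaking turns inconsistent sample CART trees into a consistent forest.

Our proofs borrow the inequality of Kearns and Saul (1998), the moment argument of Campi and Garatti (2008), and the counting argument of Blumer et al. (1987). We prove the versions we use.

## 2 Sample CART forests with Type II randomness

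We observe $n$ independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and $X=(Z,W)$. The vector $Z$ holds the informative features and $W\in\mathbb R^d$ the noise features. Put $\mu(z)=\mathbb P(Y=1\mid Z=z)$. We call the observations *ones* and *zeros* according to their labels. "With high probability" (w.h.p.) means with probability tending to one. We write $\mathrm{KL}(q\|p)$ and $\mathrm{Ent}(p)$ for the Bernoulli divergence and entropy, with natural logarithms.

### 2.1 Tree estimator

A node is a set $D\subset[n]$, say with $m$ points and a fraction $p$ of ones. A *cut* is a feature together with a threshold that divides $D$ into nonempty sets $S$ and $D\setminus S$. Suppose $S$ has $u$ ones and $v$ zeros; we call $(u,v)$ its *composition*. Let $k=u+v$ and $q=u/k$, and let $\bar q$ be the fraction of ones in $D\setminus S$. The *gain* of the cut is

$$
\Gamma=k(q-p)^2+(m-k)(\bar q-p)^2=\frac{m(u-kp)^2}{k(m-k)}. \tag{1}
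$$

This is both the least squares criterion and, up to scale, the Gini criterion. If $q>p$, we call $S$ the *rich side*.

The sample CART splits each node by a cut of maximal gain, with the threshold midway between adjacent observed values. It continues until the node is pure or has no cut, and predicts the leaf mean.

### 2.2 Ensemble estimator

**Definition 1 (Random ties).** At each node, choose uniformly among the features that attain the maximal gain, and use the leftmost optimal cut of that feature.

**Definition 2 (Frozen ties).** For each $D$, fix an ordering of its bipartitions that is common to all trees and independent of the noise features. Take the first bipartition that is induced by a cut of maximal gain, and choose uniformly among the features that induce it.

Under either rule, $\hat\mu_B$ is the average of $B$ trees grown on the *whole sample* with *all features*, using independent tie-breaks. For an independent test point $X$, put $\mathrm{MSE}(\hat\mu_B)=\mathbb E\{\hat\mu_B(X)-\mu(Z)\}^2$.

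## 3 Advantages of tie-breaking in sample CART forests

For $0<p<1/2$, define

$$
\kappa(p)=\frac{1-2p}{\log\{(1-p)/p\}},\qquad \rho(p)=\frac{2p(1-p)}{\kappa(p)}.
$$

Both functions are increasing. With $x=\log\{(1-p)/p\}$, we have $\rho(p)=x/\sinh x<1$. Let $\eta(z)=\min\{\mu(z),1-\mu(z)\}$.

**Assumption 1 (On $X$).** The law of $(Z,Y)$ is fixed and $Z$ has finite support. The coordinates of $W$ have continuous distributions and are independent of each other and of $(Z,Y)$.

**Assumption 2 (On $\mu$).** At every atom $z$ of $Z$, $0<\eta(z)<1/2$. Every rectangle containing at least two atoms has a split along a coordinate of $Z$ with positive population impurity decrement.

**Assumption 3 (On $d$).** For some constant $\alpha$ and all large $n$,

$$
n^{6/(1-\rho_*)}\le d\le \exp\{(\log n)^\alpha\},\qquad \rho_*=\max_z\rho(\eta(z)).
$$

For a given law of $Z$, Assumption 2 holds for Lebesgue almost every $\mu$. Its second part also holds in the linear model with independent binary features of Mei, Fan and Lv (2024).

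**Theorem 1.** *Under Assumptions 1–3 and random ties,*

$$
\sup_{B\ge1}\left|\mathrm{MSE}(\hat\mu_B)-\frac{\mathbb E[\mu(Z)\{1-\mu(Z)\}]}{B}\right|\longrightarrow0 .
$$

*Hence the forest is consistent if and only if $B\to\infty$. In that case the risk of its majority vote converges to the Bayes risk.*

**Remark 1.** The MSE equals that of the infinite forest plus $B^{-1}$ times the mean variance of a tree given the data. Theorem 1 therefore says that, in the limit, all the error of a fully grown tree is variation due to its random seed.

**Remark 2.** If instead $d=1$, then w.h.p. every tree is the nearest neighbor rule within each atom of $Z$. The MSE then tends to $\mathbb E[\mu(1-\mu)]$ for every $B$.

**Remark 3.** We do not treat continuous informative features, and the exponent in Assumption 3 is not optimized. The errors in our proof decay slowly. The theorem identifies a mechanism and makes no claim about moderate sample sizes.

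**Theorem 2.** *Suppose Assumptions 1–3 hold, $\eta(z)\le1/5$ at every atom, and ties are frozen. Put $\omega=\sqrt{1-2\eta(Z)}$. As $n,B\to\infty$,*

$$
\mathrm{MSE}(\hat\mu_B)\longrightarrow\tfrac13\,\mathbb E(\omega-\omega^4)>0 .
$$

*The probability that the majority vote disagrees with the Bayes classifier tends to $\mathbb E(1-\omega)$. For a single tree it tends to the strictly smaller value $\mathbb E\,\eta(Z)$.*

**Remark 4.** Frozen ties arise when the responses receive one infinitesimal continuous perturbation, shared by all trees. For $\eta\equiv0.2$ the limits are:

| | MSE | Disagreement with the Bayes rule |
|---|---|---|
| Single tree | 0.160 | 0.200 |
| Forest, frozen ties | 0.138 | 0.225 |
| Forest, random ties | 0 | 0 |

## 4 How ties decorrelate the trees

Both theorems reduce to a *pure-noise model*. It has no $Z$, its labels are deterministic with a fraction of ones tending to $\eta\in(0,1/2)$, and Assumption 3 holds with $\rho_*=\rho(\eta)$. Fix $\varepsilon\in(0,\eta)$ and put

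$$
\Lambda=\log(d/n),\qquad k^*(p)=\Lambda/\mathrm{KL}(1-p\,\|\,p).
$$

**Definition 3 (Trunk and chips).** Let $A_0=[n]$. The *chip* $S_t$ is the rich side of the cut chosen at $A_t$, and $A_{t+1}=A_t\setminus S_t$. Let $A_t$ have $a_t$ ones and $b_t$ zeros, and put $m_t=a_t+b_t$ and $p_t=a_t/m_t$. The *trunk* $A_0,\dots,A_T$ ends at the first $T$ with $p_T\le\varepsilon$ or $m_T\le(1-2\eta)n/2$.

**Theorem 3.** *In the pure-noise model, the following hold w.h.p.*

*(i) Under either rule, $T\asymp n/\Lambda$ and $b_t^2-a_t^2=(1-2\eta+o(1))n^2$ uniformly in $t\le T$. All but $o(T)$ chips have $(1+o(1))k^*(p_t)$ points, of which a fraction $1-p_t+o(1)$ are ones.*

*(ii) Under random ties, the trunks of two trees grown on the same data share only $O(n\Lambda^{-13/12})=o(T)$ features.*

**Remark 5.** The idea behind (ii) is as follows. There are of order $n/\Lambda$ chips but only $O(\Lambda^2)$ possible compositions, so many features tie. Two trees therefore remove slightly different sets of points. A feature wins because of about $\Lambda$ particular points, so a discrepancy in a fraction $\delta$ of the sample affects a fraction of order $\Lambda\delta$ of the later winners. This enlarges the discrepancy, and the process repeats.

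---

# Supplementary Material

Section A states the lemmas, Section B proves the theorems, and Section C proves the lemmas.

## A Technical preparation

We work in the pure-noise model. Positive constants $c,C$ may depend on $\eta,\varepsilon,\alpha$. Put

$$
K=\lceil C_0\Lambda\rceil,\qquad \ell=\frac{\kappa(\varepsilon)\Lambda}{2n},\qquad \zeta=e^{-\log^3\Lambda},
$$

where $C_0$ is a large constant chosen in Lemma 4. A count is *negligible* if it is $O(\Lambda^C\zeta n)$. The count $n^{2/3}$ is negligible, while $ne^{-C\log^2\Lambda}$ is of larger order than every negligible count.

**Features and scores.** Transform each feature to be uniform on $[0,1]$. This changes only the position of a threshold within its gap, which we never use. Represent a feature by $\xi=(x,U,U')$, where $x\in[0,1]^n$ holds its values. The arrays $(U_D)_{D\subset[n]}$ and $(U'_D)_{D\subset[n]}$ hold independent uniform marks for two trees. Primes refer to the second tree.

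The *score* of $\xi$ at $D$ is the pair (largest gain of its cuts, $U_D$), ordered lexicographically. For frozen ties, insert the priority of its best bipartition between the two entries. The feature with the highest score wins, which reproduces Definitions 1 and 2.

The features $\xi_1,\dots,\xi_d$ are independent with a common law $\nu$. A probability under $\nu$ refers to a *new* feature, with the trees held fixed. A set is negligible if $d$ times its $\nu$-measure is a negligible count.

**Lemma 1.** *(i) For $0<p<1/2$ and $0\le q\le1$,*

$$
\mathrm{KL}(q\|p)\ge(q-p)^2\{1/\kappa(p)+(q-1+p)^2\},
$$

*with equality at $q=1-p$.*

*(ii) Let $D$ be impure and $q\ge\bar q$ in (1). Moving a zero out of $S$ strictly increases the gain. Moving a one into $S$ increases it by more than $(1-\bar q)^2-(1-q)^2$.*

**Lemma 2.** *Under either rule, w.h.p.:*

*(i) For all $D$ and $j$, a new feature outscores all $\xi_l$, $l\ne j$, at $D$ with probability at most $2n/d$. If $|D|\le K$, the probability is at most $3K(\log n)/d$.*

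*(ii) No feature is used twice in a tree.*

*(iii) The subtree at a node with $m$ points and $a$ ones has at most $1+4\log\binom ma/\log d$ splits.*

Let $g_t$ be the winning gain at $A_t$. Let $\sigma(\xi)$ be the first $t<T$ at which the score of $\xi$ at $A_t$ is at least the winning score, with $\sigma(\xi)=\infty$ if there is none. Thus $\sigma(\xi_j)$ is the step at which the trunk first uses feature $j$.

**Lemma 3.** *W.h.p., for all intervals $I,I'\subset\{0,1,\dots,\infty\}$,*

$$
\big|\#\{j:\sigma(\xi_j)\in I,\ \sigma'(\xi_j)\in I'\}-d\,\nu(\sigma\in I,\ \sigma'\in I')\big|\le4n^{2/3}.
$$

A cut of $A_t$ is *$L$-strong* if its gain is at least $\kappa(p_t)(L-3\log\Lambda)$, and *strong* if it is $\Lambda$-strong. It is an *end cut of width $\delta$* if its threshold is $\delta$ or $1-\delta$ with $\delta\le K/n$, and the points in the short interval form its rich side. For a set $G$ of ones, put

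$$
N_G=\#\{i\in G:x_i\in[0,\ell]\cup[1-\ell,1]\}.
$$

**Lemma 4.** *The following hold uniformly over deterministic, strictly decreasing chains $(A_t)$ with $m_t\ge(1-2\eta)n/2$ and $\varepsilon<p_t\le p_0$, where $p_0$ is the fraction of ones in $[n]$.*

*(i) Outside a set $\mathcal E$ with $\nu(\mathcal E)\le3/(nd)$, every strong cut of every $A_t$ is an end cut whose rich side has at most $K$ points.*

*(ii) Let $\Lambda\le L\le2\Lambda$. The features outside $\mathcal E$ that have an $L$-strong cut of some $A_t$ have measure at most $C\Lambda^7e^{-L}$. Suppose also that $|A_0\setminus A_t|\le h\le n/\Lambda$ for all $t$. If the short interval is required to contain a point of $A_0\setminus A_t$, the bound gains a factor $(h\Lambda/n)^{1/2}$.*

*(iii) Fix a set $G$ of ones. Outside a set of measure $\zeta n/d$, whenever a feature has a strong cut of $A_t$, the composition $(u,v)$ of its rich side and its width $\delta$ satisfy*

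$$
(u,v)=k^*(p_t)(1-p_t,\,p_t)+O(\Lambda^{2/3}),\qquad \delta m_t=u+v+O(\Lambda^{2/3}), \tag{A.1}
$$

*and moreover*

$$
N_G=\ell\{2|G|+(b_t/a_t-1)|G\cap A_t|\}+O(\Lambda^{2/3}). \tag{A.2}
$$

*(iv) Let $\Lambda/2\le L\le2\Lambda$, $k=\lfloor L/\mathrm{KL}(1-p_t\|p_t)\rfloor$ and $u=\lceil(1-p_t)k\rceil$. With probability at least $c\Lambda^{-1}e^{-L}$, the points of $A_t$ in $[0,k/m_t]$ have composition $(u,k-u)$. They then form an end cut with gain $\kappa(p_t)L+O(1)$.*

We transfer these bounds to the actual features by a *leave-one-out argument*. If $\sigma(\xi_j)=t$, then $A_0,\dots,A_t$ belong to the trunk grown without feature $j$, which is independent of $\xi_j$. So $d$ times any upper bound in Lemma 4 bounds the expected number of features whose first cut on the trunk is exceptional in the corresponding way. Call a step *typical* if its cut satisfies (A.1).

**Lemma 5.** *Under either rule, w.h.p. every cut on the trunk is a strong end cut with $c\Lambda\le|S_t|\le K$, and all but a negligible number of steps are typical. Also $p_T\le\varepsilon$, the conclusions of Theorem 3(i) hold, and*

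$$
\max_{t\le T\wedge T'}\big(|a_t-a'_t|+|b_t-b'_t|\big)\le Cn\Lambda^{-1/3},\qquad |T-T'|\le Cn\Lambda^{-4/3}. \tag{A.3}
$$

**Lemma 6.** *Assume random ties. For each $j$, let $Q_j\subset[n]$ be determined by the features other than $j$. Say that $j$ fails if $t=\sigma(\xi_j)$ is a typical step, $Q_j$ contains at least half of the ones of $A_t$, and $Q_j$ contains less than a quarter of the ones of $S_t$. The expected number of failures is at most $ne^{-c\Lambda}$. The same holds for zeros.*

## B Proofs of Theorems 1–3

### B.1 Proof of Theorem 3

Part (i) is contained in Lemma 5. For part (ii), we work on the events of Lemmas 2, 3 and 5.

Define $\tau(\xi)$ like $\sigma(\xi)$, but compute the score of $\xi$ from its end cuts only. Then $\tau\ge\sigma$, with equality outside a negligible set by Lemma 4(i). Since $\nu$ describes a new feature, Lemma 4 applies to the realized trunks and to sets $G$ that depend on them.

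**Step 1: Ties create a temporary difference.** Put $T_0=\lfloor n\Lambda^{-20}\rfloor$ and $M=\lfloor T_0/\{4(K+1)^2\}\rfloor\asymp n\Lambda^{-22}$.

For $t<T_0$, Lemma 3 shows that a new feature has gain above $g_t$ with probability at most $2T_0/d$. Applying Lemma 4(iv) with $L=\log(d/T_0)-2\log\Lambda$ shows that the first $T_0$ winning cuts are $\log(d/T_0)$-strong.

Call step $t$ *untouched* if the short interval of its cut contains no point of $A_0\setminus A_t$. Apply Lemma 4(ii) with $h=T_0K$ to the leave-one-out trunks, keeping only their nodes of size at least $n-h$. The expected number of touched steps among the first $T_0$ is at most $C\Lambda^7T_0\Lambda^{-9}$. So w.h.p. at least $3T_0/4$ of these steps are untouched.

If $t$ is untouched, its cut also separates exactly $S_t$ from each earlier node $A_s$. Its feature therefore ties for the maximum at every step $s\le t$ whose chip has the same composition. There are at most $(K+1)^2$ compositions. After discarding the last $M$ untouched steps of each composition, we are left with at least $T_0/2$ steps at which $M$ or more features tie.

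Condition on all feature values and on the second tree. At most $M/50+1$ features satisfy $|\sigma'(\xi_j)-s|\le M/100$. At a step $s$ with $M$ or more tied features, the first tree picks one of these with conditional probability at most $1/40$. Hence w.h.p. at least $T_0/4$ features have $\sigma<T_0$ and $|\sigma-\sigma'|>M/100$.

Let $J_t=\{j:\sigma(\xi_j)<t\}$. It follows that $\sum_{t\le2T_0}|J_t\triangle J'_t|\ge T_0M/400$. As $|J_t|=|J'_t|=t$, at least $cM$ times $t\le2T_0$ satisfy

$$
|J_t\setminus J'_t|=|J'_t\setminus J_t|\ge cM .
$$

By Lemma 4(ii), the expected number of $(\Lambda+40\log\Lambda)$-strong winning cuts is $O(n\Lambda^{-33})=o(M)$. So w.h.p. we can fix one such time $t$ with

$$
g_t\le\kappa(p_t)(\Lambda+40\log\Lambda). \tag{B.1}
$$

In Lemma 6, let $Q_j$ be the last node with at least $n-2T_0K$ points on the second trunk grown without $j$. If $j\notin J'_t$, then $Q_j\subset A'_t$. So, with negligibly many exceptions, the chip of each $j\in J_t\setminus J'_t$ contains a zero of $A'_t$. The same argument applies to ones with the trees exchanged. Thus the sets

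$$
G_0=\{\text{zeros of }A'_t\setminus A_t\},\qquad G_1=\{\text{ones of }A_t\setminus A'_t\}
$$

both have size between $cM$ and $2T_0K$.

**Step 2: Some features are used on only one trunk.** Let $\xi^\circ$ be $\xi$ with $x_i$ reset to $1/2$ for all $i\in G_0\cup G_1$. Independently of $\xi^\circ$, all these $x_i$ lie in $(K/n,1-K/n)$ with probability at least $1/2$, and then $\tau'(\xi)=\tau'(\xi^\circ)$. Lemma 3 gives $\nu\{\tau'(\xi^\circ)<\infty\}\le4n/d$.

Apply Lemma 4(iv) to the set $A_t\setminus G_1$ with $L=\Lambda-2\log\Lambda$. The resulting event depends only on $\xi^\circ$ and has probability at least $c\Lambda n/d$. So with probability at least $n/d$, all of the following hold:

- $\xi^\circ$ has a left end cut of $A_t$ with width of order $\Lambda/n$, fraction of ones $1-p_t+o(1)$, and gain $\kappa(p_t)(\Lambda-2\log\Lambda)+O(1)$;
- $\tau'(\xi^\circ)=\infty$;
- $\xi^\circ$ has at most $\sqrt n$ points in $[0,K/n]$ (this fails with probability at most $e^{-\sqrt n}$).

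Put $n_1=\lceil C_1\log\Lambda\rceil$ and $n_0=\lceil n_1/\varepsilon\rceil$. Require in addition that $n_0$ points of $G_0$ lie in $(0,1/n]$, that $n_1$ points of $G_1$ lie in $(1/n,2/n]$, and that the rest of $G_0\cup G_1$ lies in $(K/n,1-K/n)$. This is independent of $\xi^\circ$ and has probability at least

$$
\frac12\binom{|G_0|}{n_0}\binom{|G_1|}{n_1}n^{-n_0-n_1}\ge e^{-C\log^2\Lambda}.
$$

The node $A_t$ contains the planted ones but not the planted zeros. By Lemma 1(ii), they raise the gain by at least $cn_1$. For large $C_1$ the gain then exceeds the bound (B.1), so $\tau(\xi)\le t$.

Now consider a left end cut of a node $A'_s$ with $s<T'$. If its rich side contains a planted one, then $s<t$, so it also contains all the planted zeros. The planted points on that side thus always have a fraction of ones at most $\varepsilon<p'_s$. Removing them neither decreases $u-kp$ nor increases $k(m-k)$ in (1). So the same threshold gives an end cut of $\xi^\circ$ with at least the same gain. Right end cuts are unaffected. Hence $\tau'(\xi)=\infty$.

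By Lemma 3,

$$
\#\{j:\sigma(\xi_j)\le2T_0,\ \sigma'(\xi_j)=\infty\}\ge ne^{-C\log^2\Lambda}. \tag{B.2}
$$

**Step 3: Shared features are used at nearly the same time.** Suppose $\tau=t$ and $\tau'=t'$ are finite. Apply (A.2) to both trunks, with $G$ the set of all ones. Outside a negligible set,

$$
|(b_t-a_t)-(b'_{t'}-a'_{t'})|\le Cn\Lambda^{-1/3}.
$$

The difference $b-a$ grows by at least $c\Lambda$ at each typical step and changes by at most $K$ at the others. Together with (A.3), this gives

$$
|\tau-\tau'|\le H_0:=Cn\Lambda^{-4/3}\quad\text{whenever both are finite}, \tag{B.3}
$$

outside a negligible set.

**Step 4: Amplification.** Put $H=\lfloor n\Lambda^{-5/4}\rfloor$, so that $H_0=o(H)$. Divide time into windows $I_r=[rH,(r+1)H)$; the trunks span $O(\Lambda^{1/4})$ of them. For even $r$, let $P_r$ count the features with $\sigma\in I_r$ and $\sigma'=\infty$. For odd $r$, exchange the trees. By (B.2), $P_0\ge ne^{-C\log^2\Lambda}$.

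We claim that if $P_r$ obeys this lower bound and $(r+2)H<T\wedge T'$, then

$$
P_{r+1}\ge c\min\{\Lambda^{3/4}P_r,\ H\}. \tag{B.4}
$$

By symmetry, take $r$ odd. Write $I=I_{r+1}$ and define

$$
\Omega=\{\text{ones of }A_{(r+2)H}\},\qquad G=\Omega\setminus A'_{(r+1)H},\qquad \beta=\ell|G|.
$$

Throughout $I$, the points of $G$ are present in the first trunk and absent from the second.

First we show that

$$
|G|\ge c\Lambda P_r . \tag{B.5}
$$

Suppose $\Omega$ contains less than half of the ones of some $A'_s$ with $s\in I_r$. Then $|G|\ge|\Omega|-a'_s/2\ge cn$ by (A.3), which suffices. Otherwise, apply Lemma 6 to the second trunk, taking for $Q_j$ node $(r+2)H$ of the first trunk grown without $j$ (or the empty set if there is no such node). For every feature counted by $P_r$, this node is $A_{(r+2)H}$. All but negligibly many of these features therefore have $c\Lambda$ points of $G$ in their chips. The chips are disjoint, so (B.5) follows. By Markov's inequality, w.h.p. the failures are negligible in all windows at once.

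Next we compare the mean of $N_G$ on the features that each trunk would accept. Let $\vartheta\ge1+c$ be the value of $b_t/a_t$ at the start of $I$. Let $I^\circ$ be $I$ with a margin $H_0$ removed at each end, and put

$$
\mathcal A=\big\{\tau\in I^\circ,\ \big|N_\Omega-(1+\vartheta)\ell|\Omega|\big|\le\Lambda^{4/5}\big\}.
$$

On $I$ we have $b_t/a_t=\vartheta+O(\Lambda^{-1/4})$. So (A.2) and Lemma 3 give $\nu(\mathcal A)=(1+o(1))H/d$.

All points of $\Omega$ have the same label and lie in every node of the first trunk up to the end of $I$. Hence $\mathcal A$ is invariant under permutations of $(x_i)_{i\in\Omega}$. Given $\mathcal A$ and $N_\Omega$, the count $N_G$ is hypergeometric. Since $\ell|\Omega|\asymp\Lambda$,

$$
\int_{\mathcal A}N_G\,d\nu=(1+\vartheta+o(1))\frac{\beta H}{d},\qquad \int_{\mathcal A}N_G^2\,d\nu\le C(\beta+\beta^2)\frac Hd . \tag{B.6}
$$

For the second trunk, take $i\in G$ and a feature with $\tau'=t\in I$. Move $x_i$ to any point of $(K/n,1-K/n)$. This changes nothing at $A'_t$, which does not contain $i$. By Lemma 1(ii), it cannot create or improve an end cut at an earlier node. So $\tau'$ remains equal to $t$, and

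$$
\nu\big(x_i\in[0,\ell]\cup[1-\ell,1],\ \tau'\in I\big)\le\frac{2\ell}{1-2K/n}\,\nu(\tau'\in I).
$$

Summing over $i\in G$ gives

$$
\int_{\{\tau'\in I\}}N_G\,d\nu\le(2+o(1))\frac{\beta H}{d}. \tag{B.7}
$$

By (B.6) and (B.7), the integral of $N_G$ over $\mathcal A\cap\{\tau'\notin I\}$ is at least $c\beta H/d$. The Cauchy–Schwarz inequality yields

$$
\nu(\mathcal A,\ \tau'\notin I)\ge c\min\{\beta,1\}\frac Hd .
$$

By (B.3), $\tau'=\infty$ on all but a negligible part of this set. By (B.5), $\beta H\ge c\Lambda^{3/4}P_r$. Lemma 3 now gives (B.4).

**Step 5: Separation.** By (B.4), $P_r\ge cH$ for all windows except the first $O(\log\Lambda)$ and the last $O(1)$. For such $r$, the set $G$ of Step 4 has $\beta\ge c\Lambda^{3/4}$. Outside a negligible set, (A.2) gives

$$
N_G\ge(2+c)\beta-C\Lambda^{2/3}\ \text{ if }\tau\in I,\qquad N_G\le2\beta+C\Lambda^{2/3}\ \text{ if }\tau'\in I .
$$

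These bounds are incompatible, so $\{\tau\in I,\ \tau'\in I\}$ is negligible.

By (B.3), outside a negligible set, a feature with $\tau$ and $\tau'$ both finite has $\tau$ in an excepted window or within $H_0$ of a window boundary. By Lemma 3, the number of shared features is

$$
O(H\log\Lambda+\Lambda^{1/4}H_0)=O(n\Lambda^{-13/12}).\qquad\blacksquare
$$

### B.2 From trunks to predictions

Write the prediction of a pure-noise tree as $f=\sum_{t\le T}1_{\mathcal C_t}f_t$ on $[0,1]^d$. For $t<T$, $\mathcal C_t$ is the cell of $S_t$ and $f_t$ is the function computed by the subtree at $S_t$. The pair $\mathcal C_T,f_T$ corresponds to $A_T$. By Lemma 2(ii), $\mathcal C_t$ and $f_t$ involve different coordinates. Integrals below are over $[0,1]^d$. We show that three facts hold w.h.p. under either rule.

**(a) The cell volumes satisfy $\sum_{t<T}\big|\mathrm{vol}(\mathcal C_t)-|S_t|/n\big|=o(1)$.**

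Both sequences give the law of the first success in independent trials. The success probabilities are the widths $\delta_t$ in one case and $|S_t|/m_t$ in the other. By (A.1) and Lemma 5, their total absolute difference is $o(1)$.

**(b) Each $f_t$ with $t<T$ has $O(1)$ splits. For all but $o(T)$ chips, $\int f_t$ is within $o(1)$ of the fraction of ones in $S_t$.**

The first claim is Lemma 2(iii). Call a split at $D$ *uneven* if $\sqrt\Lambda\le|D|\le K$ and the empirical distribution function of the winning feature on $D$ deviates from the uniform one by more than $\Lambda^{-1/8}$.

Scores depend only on ranks and marks, which are independent of the order statistics. A node at which $j$ is used for the only time is one of at most $n$ internal nodes of the tree grown without $j$. So Lemma 2(i) and the Dvoretzky–Kiefer–Wolfowitz inequality bound the expected number of uneven splits, on the event of Lemma 2, by

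$$
d\cdot n\cdot\frac{3K\log n}{d}\cdot2e^{-2\Lambda^{1/4}}=o(n/\Lambda).
$$

In a chip without uneven splits, each split at a node of size at least $\sqrt\Lambda$ divides volume and points in the same proportions, up to $\Lambda^{-1/8}$. There are $O(1)$ splits, so the smaller nodes hold a fraction $o(1)$ of both. This proves (b).

**(c) We have $\int f_T\le e(\varepsilon):=C_\eta\{\varepsilon+\mathrm{Ent}(\varepsilon)\}$, where $C_\eta$ depends only on $\eta$.**

By Lemma 2(iii), $f_T$ has at most $n_*=1+4n\,\mathrm{Ent}(\varepsilon)/\log d$ splits. Shrink its leaves with label one to the grid of mesh $n^{-3}$, which loses volume $o(1)$. Their union $\mathcal R$ is described by a tree shape, features, rounded thresholds and leaf labels. There are at most $d^{2n_*}=\exp\{8n\,\mathrm{Ent}(\varepsilon)+o(n)\}$ descriptions.

For a fixed description, let $A$ be the last node of the trunk grown without its features. Given $A$, the number of its points in $\mathcal R$ is binomial. It is below $|A|\,\mathrm{vol}(\mathcal R)/2$ with probability at most $\exp\{-|A|\,\mathrm{vol}(\mathcal R)/8\}$.

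For the true description, $A=A_T$ by Lemma 2(ii). This node has at least $(1-2\eta)n/2$ points by Theorem 3(i), and at most $\varepsilon n$ of them lie in $\mathcal R$. A union bound over descriptions proves (c).

Since the chips contain $a_0-a_T$ ones, (a)–(c) give $\int f=\eta+O(e(\varepsilon))+o(1)$, with an absolute implied constant. The tree does not depend on $\varepsilon$, so

$$
\int f\to\eta\quad\text{in probability}. \tag{B.8}
$$

### B.3 Proof of Theorem 1

Consider first two pure-noise trees. From both, delete the trunk steps that use a shared feature, together with their chips, and set the prediction to zero on the last cell. Call the results $\tilde f$ and $\tilde f'$. Each deleted step affects a slab of width at most $K/n$. So Theorem 3(ii) and (c) give $\int|f-\tilde f|\le e(\varepsilon)+o(1)$, and likewise for $f'$.

The new cells $\tilde{\mathcal C}_t$ and $\tilde{\mathcal C}'_{t'}$ involve disjoint coordinates, so they are independent events. Given both, the coordinates of the test point are independent. Each is within total variation distance $K/n$ of uniform, except for the two features that cut off $S_t$ and $S'_{t'}$.

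Let $F_t$ consist of the feature that cuts off $S_t$ and the $O(1)$ features of $f_t$. If $F_t\cap F'_{t'}=\varnothing$, the conditional mean of $f_tf'_{t'}$ is $\int f_t\int f'_{t'}+O(K/n)$. By Lemma 2(ii), for each $t$ only $O(1)$ values of $t'$ violate this condition, and their cells have total volume $O(K/n)$. Hence $\int\tilde f\tilde f'=\int\tilde f\int\tilde f'+o(1)$. Letting $\varepsilon\to0$ and using (B.8),

$$
\int ff'\to\eta^2\quad\text{in probability}. \tag{B.9}
$$

Now return to the model with $Z$. There are boundedly many nodes of the form $\{i:Z_i\in Q\}$ with $Q$ a rectangle. By (C.1) below and Pinsker's inequality, w.h.p. every noise cut at these nodes has gain $O(\log d)$. If $Q$ contains at least two atoms, Assumption 2 and the law of large numbers give a cut on $Z$ with gain at least $cn$. So w.h.p. each tree separates all the atoms before it uses a noise feature.

Condition on $(Z_i,Y_i)_{i\le n}$. The subtrees at an atom $z$ are pure-noise trees on a sample of size of order $n$, after exchanging the labels if $\mu(z)>1/2$. Their predictions lie in $\{0,1\}$. For two full trees $f,f'$, (B.8) and (B.9) therefore give

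$$
\mathbb E(f-\mu)^2\to\mathbb E[\mu(1-\mu)],\qquad \mathbb E(f-\mu)(f'-\mu)\to0 .
$$

The first assertion follows from

$$
\mathrm{MSE}(\hat\mu_B)=B^{-1}\mathbb E(f-\mu)^2+(1-B^{-1})\,\mathbb E(f-\mu)(f'-\mu).
$$

The assertion about the vote follows from Markov's inequality, because $\mu$ is bounded away from $1/2$. $\blacksquare$

### B.4 Proof of Theorem 2

By the same reduction, we may work in the pure-noise model. With frozen ties, two trees have the same nodes.

They also have the same trunk features w.h.p. To see this, let $t$ be the first step at which the features differ, and let $j$ be the second tree's choice. By Lemma 2(ii), the first trunk does not use $j$ up to and including step $t$. So $j$ induces a prescribed bipartition from the first trunk grown without $j$, with $c\Lambda\le|S_t|\le K$. The probability of this, summed over $j$ and $t$, is at most $2dn(CK/n)^{c\Lambda}=o(1)$.

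Let $F$ equal $1-p_t$ on $\mathcal C_t$ for $t<T$, and zero on $\mathcal C_T$. Two conditionally independent trees give the same $F$ w.h.p., so we may regard $F$ as a function of the data.

For $p\le1/5+o(1)$ we have $\mathrm{Ent}(p)<0.65\,\mathrm{KL}(1-p\|p)$. A typical chip therefore has $\binom ku\le e^{0.7\Lambda}$, and a new feature separates its labels perfectly with probability at least $e^{-0.7\Lambda}\ge n^2/d$. By Chernoff's bound and a union bound over subsets of $[n]$, w.h.p. each typical chip is perfectly separated by at least $n$ features.

The two trees thus use different features in all but $o(T)$ chips, and there $f_t$ and $f'_t$ are independent functions of the test point. By (a)–(c),

$$
\mathbb E\int(\hat\mu_B-F)^2\le\frac1B+\Big|\mathbb E\int(f-F)(f'-F)\Big|\le\frac1B+e(\varepsilon)+o(1).
$$

Put $y=m_t/n$. Theorem 3(i) gives $1-p_t=(1+\omega^2/y^2)/2+o(1)$, and $y$ decreases from $1$ to $\omega/\sqrt{1-2\varepsilon}+o(1)$. Let $n,B\to\infty$ and then $\varepsilon\to0$. By (a) and (B.8), the MSE tends to

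$$
\int_\omega^1\frac{(1+\omega^2/y^2)^2}{4}\,dy-\Big(\frac{1-\omega^2}{2}\Big)^2=\frac{\omega-\omega^4}{3}.
$$

The function $F$ is at least $4/5-o(1)$ on the chips and zero elsewhere. So the vote is one on a set of limiting volume $1-\omega$. A single tree predicts one on a set of limiting volume $\eta=(1-\omega^2)/2<1-\omega$. $\blacksquare$

## C Proofs of the key lemmas

### C.1 Proof of Lemma 1

(i) Without its last term this is the Kearns–Saul inequality. Put $y=2q-1$ and $y_0=1-2p$. Then $\log2-\mathrm{Ent}(q)=\Phi(y^2)$, where

$$
\Phi(z)=\sum_{l\ge1}\frac{z^l}{2l(2l-1)},\qquad \Phi''\ge\frac16,\qquad \Phi'(y_0^2)=\frac1{4\kappa(p)}.
$$

Substitution gives

$$
\mathrm{KL}(q\|p)-\frac{(q-p)^2}{\kappa(p)}=\Phi(y^2)-\Phi(y_0^2)-\Phi'(y_0^2)(y^2-y_0^2)\ge\frac{(y^2-y_0^2)^2}{12}.
$$

It remains to note that $y^2-y_0^2=4(q-p)(q-1+p)$.

(ii) The residual sum of squares of $S$ is $uv/k$. Since $q\ge\bar q$, the set $S$ contains a one and its complement contains a zero, so neither move empties a side. Removing a zero from $S$ lowers its sum by $u^2/\{k(k-1)\}>q^2$. Adding that zero to the complement raises the sum there by at most $\bar q^2$. The case of a one is symmetric. $\blacksquare$

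### C.2 Proof of Lemma 2

(i) Scores at $D$ are independent, identically distributed and atomless. The probability in question therefore exceeds $x$ with probability $(1-x)^{d-1}$. Take a union bound over $j$ and the $2^n$ sets $D$, or over the at most $(n+1)^K$ sets with $|D|\le K$.

(ii) Fix the features other than $j$, and assume they satisfy (i). Let $D_1,D_2$ be the first two nodes that use $j$ in breadth-first order. Let $S$ be the left part of the cut at $D_1$.

The node $D_1$ belongs to the tree grown without $j$, so it has at most $n$ possible values. Given $D_1$ and $S$, there are likewise at most $n$ possible values of $D_2$. Each lies in $S$, lies in $D_1\setminus S$, or is disjoint from $D_1$.

Let $\mathcal B_S$ be the event that $S$ is the left part of a cut of $\xi_j$ which, with its mark, outscores all other features at $D_1$. This event is independent of the ranks and the mark of $\xi_j$ at $D_2$. A feature induces at most $n$ bipartitions, so $\sum_S\nu(\mathcal B_S)\le2n^2/d$. The total probability of reuse is at most

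$$
d\cdot n\cdot\frac{2n^2}{d}\cdot n\cdot\frac{2n}{d}=\frac{4n^5}{d}\to0 .
$$

(iii) A random ordering of a node starts with a set of composition $(u,k-u)$ with probability

$$
\pi=\binom ku\binom{m-k}{a-u}\Big/\binom ma .
$$

Suppose the winning cut has this composition and leaves a child impure. By Lemma 1(ii), moving one point gives a composition with larger gain, and its probability is at least $\pi/n$. By (i), $\pi\le2n^2/d\le d^{-1/2}$.

Such a split therefore lowers the sum of $\log\binom ma$ over the current leaves by at least $\frac12\log d$, and no split raises this sum. Splits with two pure children outnumber the other splits by at most one. $\blacksquare$

### C.3 Proof of Lemma 3

Fix $t,t'\le n$. List the distinct features in order of first use, going along the second trunk before step $t'$ and then along the first trunk before step $t$. Suppose this lists $R\le2n$ features. Append the others in order of their unused marks $U_\varnothing$.

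Let $V_r$ be the probability that a new feature, if added, would be among the first $r$ in the list. Adding $l$ new features leaves the first $r$ entries unchanged exactly when each of them, added alone, does so. By exchangeability,

$$
\mathbb E(1-V_r)^l=\binom dr\Big/\binom{d+l}{r}\qquad(l\ge1).
$$

These moments show that $V_r$ is distributed as the $r$th smallest of $d$ uniform variables. By Chernoff's bound, $|dV_r-r|\le n^{2/3}-1$ for all $r\le2n+1$, except with probability $e^{-cn^{1/3}}$.

By construction, $V_R\le\nu(\sigma<t\text{ or }\sigma'<t')\le V_{R+1}$. A union bound over $t,t'$ and inclusion–exclusion finish the proof. $\blacksquare$

### C.4 Proof of Lemma 4

(i) The usual entropy bounds on binomial coefficients give

$$
\pi\le(m+1)e^{-\mathcal I},\qquad \mathcal I=k\,\mathrm{KL}(q\|p)+(m-k)\,\mathrm{KL}(\bar q\|p). \tag{C.1}
$$

There are at most $n$ nodes and $n^2$ compositions. So outside a set of measure $2/(nd)$, every cut has $\mathcal I\le\Lambda+6\log n$. With $\rho=\rho(\eta)$, Assumption 3 gives

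$$
\frac{\rho(\Lambda+6\log n)}{\Lambda}\le1-\frac{5(1-\rho)^2}{5+\rho}. \tag{C.2}
$$

Fix a small $\gamma>0$. If the rich side has more than $C_2\Lambda$ points and $C_2$ is large, Pinsker's inequality gives $q\le p+\gamma$. Since $\bar q<p<1/2$ and $\partial_q^2\mathrm{KL}(q\|p)=1/\{q(1-q)\}$,

$$
\Gamma\le2\{p(1-p)+\gamma\}\mathcal I\le\kappa(p)\{\rho(p_0)+2\gamma/\kappa(\varepsilon)\}\mathcal I .
$$

By (C.2), such a cut is not strong when $\gamma$ is small.

Choose $C_0\ge C_2$ so large that $[0,K/n]$ and $[1-K/n,1]$ each contain more than $C_2\Lambda$ points of the smallest node, except with probability $1/(nd)$. This proves (i).

(ii) By symmetry, consider left end cuts. Group the nodes into $O(\Lambda)$ blocks according to $\lfloor m_t\Lambda/n\rfloor$. Let $A^-$ and $A^+$ be the smallest and largest nodes of a block, and let $p$ be the fraction of ones in $A^-$. Within the block, $p_t=p+O(1/\Lambda)$.

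For a cut of width $\delta$, put $y=\lfloor n\delta\rfloor$. For the rest of the proofs of (ii) and (iii), let $(u,v)$ denote the composition of the points of $A^-$ in $[0,y/n]$. Put $k=u+v$, $q=u/k$ and $\lambda=|A^-|y/n$; terms with a factor $k$ vanish when $k=0$. Let $R$ count the points of $A^-$ in $(y/n,(y+1)/n]$ together with the points of $A^+\setminus A^-$ in $[0,K/n]$.

Given $(u,v)$, the variable $R$ is a sum of independent binomials with bounded means, so each of its exponential moments is bounded. By (1), the gain of a cut with at most $K$ points on its rich side is

$$
\Gamma=k(q-p)^2+O(R+1). \tag{C.3}
$$

Chernoff's bound, applied to ones and zeros separately, shows that $(u,v)$ has probability at most $\exp\{-k\,\mathrm{KL}(q\|p)-\chi\}$, where

$$
\chi=k\log\frac k\lambda-k+\lambda\ge\frac{(k-\lambda)^2}{2\max\{k,\lambda\}}.
$$

Fix the block, $y$ and $(u,v)$. By (C.3), the indicator that there is an $L$-strong cut with these values is at most $C\Lambda^3\exp\{-L+k(q-p)^2/\kappa(p)+CR\}$. Let $\mathcal F$ be any event. By Lemma 1(i) and the Cauchy–Schwarz inequality, such a cut occurs together with $\mathcal F$ with probability at most

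$$
C\Lambda^3e^{-L}e^{-\Psi}\,\nu(\mathcal F\mid u,v)^{1/2},\qquad \Psi=k(q-p)^2(q-1+p)^2+\chi . \tag{C.4}
$$

There are $O(\Lambda^4)$ choices of the block, $y$ and $(u,v)$, which gives the first bound. For the second, let $\mathcal F$ be the event that a point of $A_0\setminus A^-$ lies in $[0,K/n]$. Its conditional probability is at most $hK/n$.

(iii) By (ii) and (C.4), at a cost of $(n/d)e^{-c\Lambda^{1/3}}$ we may discard three kinds of strong cuts: those that are $(\Lambda+\Lambda^{2/3})$-strong, those with $R>\Lambda^{2/3}$, and those with $\Psi>\Lambda^{1/3}$.

For the remaining cuts, (C.3) gives $k(q-p)^2=\kappa(p)\Lambda+O(\Lambda^{2/3})$. The bound on $\Psi$ then gives $q=1-p+O(\Lambda^{-1/3})$ and $\lambda=k+O(\Lambda^{2/3})$. This proves (A.1) and shows that $y/n\ge\ell$.

Condition on such $(u,v)$. A one of $A^-$ lies in $[0,\ell]$ with probability

$$
\frac{u}{p|A^-|}\cdot\frac{\ell n}{y}=\ell\,\frac{1-p}{p}\{1+O(\Lambda^{-1/3})\},
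$$

and in $[1-\ell,1]$ with probability $\ell\{1+O(\Lambda/n)\}$. Any other one lies in each interval with probability $\ell$. So the conditional mean of $N_G$ satisfies (A.2).

The number of points of $G\cap A^-$ in $[0,y/n]$ is hypergeometric with at most $K$ draws. Given which points of $A^-$ lie there, $N_G$ is a sum of independent indicators with mean $O(\Lambda)$. By the Hoeffding and Bernstein inequalities, $N_G$ deviates from its conditional mean given $(u,v)$ by more than $\Lambda^{2/3}$ with probability at most $Ce^{-c\Lambda^{1/3}}$. Take this event as $\mathcal F$ in (C.4). The total exceptional measure, including $\mathcal E$, is at most $\zeta n/d$.

(iv) The two counts are independent binomials with means $kp_t$ and $k(1-p_t)$. Since $k^2=o(n)$, Stirling's formula bounds the probability below by $ck^{-1}\exp\{-k\,\mathrm{KL}(u/k\,\|\,p_t)\}$, and the exponent is $-L+O(1)$. The gain is $k(1-2p_t)^2+O(1)=\kappa(p_t)L+O(1)$. Finally, $k/m_t\le K/n$ when $C_0$ is large. $\blacksquare$

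### C.5 Proof of Lemma 5

With $L=\Lambda-2\log\Lambda$, the event in Lemma 4(iv) has probability above $2n/d$. By Lemma 2(i), its gain cannot exceed $g_t$. So every winning cut is strong. Lemma 4(i) and (iii), with the leave-one-out argument, then give the claims about end cuts, the bound $|S_t|\le K$, and the number of typical steps.

By (1), a strong cut with $k\le K$ has $k\ge u-kp_t\ge c\Lambda$. So $p_t-p_{t+1}\asymp\Lambda/n$, and $T\le Cn/\Lambda$.

Since $a_t(1-p_t)=b_tp_t$, a typical step changes $b_t^2-a_t^2$ by $O(n\Lambda^{2/3})$. The total change over all steps is $o(n^2)$. Thus $m_T\ge(\sqrt{1-2\eta}-o(1))n$, so the trunk ends because $p_T\le\varepsilon$, and $T\asymp n/\Lambda$.

By (A.1), both trunks satisfy

$$
(a_{t+1},b_{t+1})=(a_t,b_t)-k^*(p_t)(1-p_t,\,p_t)+\text{error}_t ,
$$

with total absolute error $O(n\Lambda^{-1/3})$. The drift has Lipschitz constant $O(\Lambda/n)$, and there are $O(n/\Lambda)$ steps. Gronwall's inequality gives the first bound in (A.3). The second follows because each step lowers $p_t$ by at least $c\Lambda/n$. $\blacksquare$

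### C.6 Proof of Lemma 6

Condition on the other features, on $\sigma(\xi_j)=t$, and on the composition $(u,v)$ of $S_t$. The ones of $A_t$ belong to every earlier node, so this conditioning is invariant under permutations of their values in $\xi_j$. Hence the ones of $S_t$ form a uniform $u$-subset of the ones of $A_t$.

Suppose $Q_j$ contains at least half of the ones of $A_t$. By Hoeffding's inequality, it contains fewer than $u/4$ ones of $S_t$ with probability at most $e^{-u/8}$. Typical steps have $u,v\ge c\Lambda$, and the trunk uses at most $n$ features. Summing over $j$ proves the bound. The argument for zeros is the same. $\blacksquare$
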